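# Best Constants in Two-Sided Error Bounds for Strongly Monotone and Lipschitz Continuous Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider variational inequalities whose mapping is $\gamma$-strongly monotone and $L$-Lipschitz continuous, with $\kappa=L/\gamma>1$. For every closed convex set in $\mathbb R^n$ with more than one element and every step size, we find the best constants in the lower and upper error bounds given by the natural residual. Both constants of Khanh and Minh are strictly improved. With step size $1/L$, the ratio of the two constants is at most $\kappa+\sqrt{\kappa^2-1}$, and no deterministic error bound that evaluates the mapping once has a smaller ratio on the same set. With $2k$ evaluations we obtain a ratio of at most $1+2\kappa/k$. On sets of dimension at least $2k$, a deterministic bound as tight as ours needs at least $k-4$ evaluations. For affine mappings on the whole space, in dimension at least twice the number of evaluations, we find the exact exponential rate at which the best deterministic ratio tends to one.

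**Keywords** Variational inequality, strong monotonicity, Lipschitz continuity, natural residual, lower error bound, upper error bound, best constant, evaluation complexity

**Mathematics Subject Classification (2010)** 47H05, 47J20, 65K15, 90C60.

## 1 Introduction

Optimality conditions, complementarity systems and many equilibrium models can be written as variational inequalities (VIs). Their solutions are seldom available in closed form, so the quality of an approximate solution has to be judged from computable quantities.

Error bounds serve this purpose. An upper bound allows one to accept a test vector, and a lower bound allows one to reject it. Together they place the error in an interval, and the ratio of its endpoints measures how much remains unknown. The general theory is presented in [3, Chapter 6].

For strongly monotone and Lipschitz continuous VIs, Pang [10] bounded the error from above by a multiple of the natural residual. Kim, Vuong and Khanh [8] treated strongly pseudomonotone mappings, and Kha and Khanh [6] removed the Lipschitz assumption by passing to the normal map. Khanh and Minh [7, Theorem 3.1] reduced Pang's constant and added a lower bound. Theirs is the best two-sided estimate for this class that we know of.

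In this paper we ask how tight a two-sided estimate can be. Theorem 3.1 improves both constants of [7]. Theorem 3.2 gives the best constants for each individual constraint set. It also shows that the natural residual with step size $1/L$ is optimal among all deterministic error bounds that evaluate the mapping once. Theorem 3.3 uses further evaluations to go below this limit. Theorems 3.4 and 3.5 show, for deterministic rules and sets of large dimension, how much further evaluations can achieve.

Theorem 3.3 rests on the splitting step of Tseng [13]. Theorems 3.4 and 3.5 use the resisting oracle technique [9]. Cyclic shifts, tridiagonal chains and conformal maps are familiar from lower bounds for *computing* a solution [11, 12, 14]. Such bounds do not settle our question, because the size of an error may be easier to find than the error itself. For symmetric linear systems, quadrature estimates [5] are designed for this easier task. We therefore construct pairs of indistinguishable problems whose solutions lie at very different distances from the test vector.

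## 2 Preliminaries

We work in the Euclidean space $\mathbb R^n$, with standard basis $e_1,\dots,e_n$. The set $K\subset\mathbb R^n$ is always closed and convex, with more than one element, and $\dim K$ is the dimension of its affine hull. The metric projection $P_K$ is nonexpansive and satisfies

$$\langle x-P_K(x),\,y-P_K(x)\rangle\le0,\quad\forall x\in\mathbb R^n,\ y\in K. \tag{1}$$

Given $F:K\to\mathbb R^n$, a point $u^*\in K$ solves $\mathrm{VI}(K,F)$ if

$$\langle F(u^*),u-u^*\rangle\ge0,\quad\forall u\in K. \tag{2}$$

Fix $0<\gamma\le L$. We write $\mathcal F(K)$ for the class of mappings that are *strongly monotone* with modulus $\gamma$ and *Lipschitz continuous* with constant $L$, that is,

$$\langle F(x)-F(y),x-y\rangle\ge\gamma\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|,\quad\forall x,y\in K. \tag{3}$$

We use the notation

$$\kappa=\frac L\gamma,\qquad \beta=\sqrt{L^2-\gamma^2},\qquad q=\sqrt{\frac{\kappa-1}{\kappa+1}},\qquad\text{so that}\quad \frac{1+q}{1-q}=\kappa+\sqrt{\kappa^2-1}.$$

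The *natural residual* with step size $\lambda>0$ is $r_\lambda(u)=u-P_K(u-\lambda F(u))$.

**Remark 2.1**

a) For $F\in\mathcal F(K)$, the mapping $x\mapsto x-\gamma L^{-2}F(x)$ is Lipschitz continuous with constant $\sqrt{1-\kappa^{-2}}<1$. Its composition with $P_K$ has a unique fixed point, which is the unique solution $u^*$ of $\mathrm{VI}(K,F)$.

b) Let $V$ be the subspace parallel to the affine hull of $K$. Replacing $F$ by $P_V\circ F$ preserves (3), the solution and the residuals. When computing best constants or constructing examples, we may thus assume that $\dim K=n$.

The theorem of Khanh and Minh [7, Theorem 3.1] states that, for $F\in\mathcal F(K)$ and $u\in K$,

$$t_-\|r_1(u)\|\le\|u-u^*\|\le t_+\|r_1(u)\|,\qquad t_\pm=\frac{L+1\pm\sqrt{(L+1)^2-4\gamma}}{2\gamma}. \tag{4}$$

To compare error bounds of any form, we need one more notion. An *$N$-estimator* on $K$ is a deterministic rule of the following kind. It knows $K$, $\gamma$, $L$ and the test vector $u\in K$. It chooses $x_1,\dots,x_N\in K$ one after another, each in the light of the values of $F$ at the earlier points. It then returns a number $E$ determined by $u$ and $F(x_1),\dots,F(x_N)$. Computations involving $K$ are unrestricted.

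The estimator has *spread at most $R$* if there is $c>0$ such that

$$cE\le\|u-u^*\|\le RcE,\quad\forall F\in\mathcal F(K),\ u\in K. \tag{5}$$

Let $R_N(K)$ be the infimum of such $R$ over all $N$-estimators. Suppose that two members of $\mathcal F(K)$, with solutions $u_1^*$ and $u_2^*$, agree at all points chosen for some $u$. They then produce the same $E$, so (5) implies

$$\|u-u_1^*\|\le R\,\|u-u_2^*\|. \tag{6}$$

## 3 Main results

**Theorem 3.1** *Let $F\in\mathcal F(K)$ and $\lambda>0$, and put $s_\pm=\sqrt{1\pm2\lambda\gamma+\lambda^2L^2}$. Then, for every $u\in K$,*

$$\frac{s_+-s_-}{2\lambda\gamma}\,\|r_\lambda(u)\|\le\|u-u^*\|\le\frac{s_++s_-}{2\lambda\gamma}\,\|r_\lambda(u)\|. \tag{7}$$

*Proof.* Since $r_\lambda(u^*)=0$, we may assume $u\ne u^*$. Put

$$a=u-u^*,\qquad b=\lambda(F(u)-F(u^*)),\qquad v=r_\lambda(u).$$

We begin as in [7, 10]. The point $u-v$ is the projection of $u-\lambda F(u)$, and $u^*-(u-v)=v-a$. Hence (1) and (2) give

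$$\langle v-\lambda F(u),v-a\rangle\le0,\qquad\langle\lambda F(u^*),v-a\rangle\le0.$$

Their sum is $\langle v-b,v-a\rangle\le0$, which is equivalent to

$$\|2v-(a+b)\|\le\|a-b\|. \tag{8}$$

With $\Sigma=\|a+b\|$ and $\Delta=\|a-b\|$, it follows that

$$\Sigma-\Delta\le2\|v\|\le\Sigma+\Delta. \tag{9}$$

Let $S=\|a\|^2+\|b\|^2$. By (3), $S\le(1+\lambda^2L^2)\|a\|^2$ and $\langle a,b\rangle\ge\lambda\gamma\|a\|^2>0$. Therefore

$$\begin{aligned}(\Sigma+\Delta)^2&=2S+2\sqrt{S^2-4\langle a,b\rangle^2}\\&\le\Big(2(1+\lambda^2L^2)+2\sqrt{(1+\lambda^2L^2)^2-4\lambda^2\gamma^2}\Big)\|a\|^2=(s_++s_-)^2\|a\|^2.\end{aligned}$$

Since $s_+^2-s_-^2=4\lambda\gamma$, this also yields

$$\Sigma-\Delta=\frac{4\langle a,b\rangle}{\Sigma+\Delta}\ge\frac{4\lambda\gamma}{s_++s_-}\|a\|=(s_+-s_-)\|a\|.$$

By (9), $(s_+-s_-)\|a\|\le2\|v\|\le(s_++s_-)\|a\|$, which is (7). □

**Remark 3.1**

a) For $\lambda=1$, the constants in (7) are the roots of $\gamma t^2-s_+t+1$, and those in (4) are the roots of $\gamma t^2-(L+1)t+1$. If $\gamma<L$, then $s_+<L+1$, so both constants are strictly improved. For $L=1$ and $\gamma=0.01$, the interval $[0.501,\,199.5]$ of (4) shrinks to $[0.707,\,141.4]$, after rounding.

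b) The ratio of the constants in (7) increases with $s_-/s_+$. This quotient is smallest at $\lambda=1/L$, where it equals $q$, and the ratio is then $\kappa+\sqrt{\kappa^2-1}$. The best ratio obtainable from (4) by rescaling $F$ is $(\sqrt\kappa+\sqrt{\kappa-1})^2$, which is asymptotically twice as large. The quotient $s_-/s_+$ also occurs as the contraction factor of a reflected resolvent in [4].

c) The proof uses (3) only for the pair $(u,u^*)$. As in [7], calmness at $u^*$ can therefore replace Lipschitz continuity.

From now on we assume $\gamma<L$. Let $c_\lambda(K)$ and $C_\lambda(K)$ be the infimum and the supremum of $\|u-u^*\|/\|r_\lambda(u)\|$ over $F\in\mathcal F(K)$ and $u\in K\setminus\{u^*\}$. These best constants, and also $R_1(K)$, depend on $K$ only through a division into three types.

**Theorem 3.2** *For every $\lambda>0$, the following values hold.*

| Type of $K$ | $c_\lambda(K)$ | $C_\lambda(K)$ | $R_1(K)$ |
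|---|---|---|---|
| affine subspace | $\dfrac1{\lambda L}$ | $\dfrac1{\lambda\gamma}$ | $\kappa$ |
| segment or half-line | $\min\Big\{1,\dfrac1{\lambda L}\Big\}$ | $\max\Big\{1,\dfrac1{\lambda\gamma}\Big\}$ | $\kappa$ |
| any other set | $\dfrac{s_+-s_-}{2\lambda\gamma}$ | $\dfrac{s_++s_-}{2\lambda\gamma}$ | $\kappa+\sqrt{\kappa^2-1}$ |

*In each case $R_1(K)$ is attained by $E=\|r_{1/L}(u)\|$.*

*Proof.* We assume $\dim K=n$, by Remark 2.1(b). In each row, the last entry is the ratio of the other two at $\lambda=1/L$. It therefore suffices to compute $c_\lambda(K)$ and $C_\lambda(K)$, and to bound $R_1(K)$ from below.

First, a 1-estimator of finite spread must choose $x_1=u$. Indeed, the mappings

$$x\mapsto\gamma(x-u)\qquad\text{and}\qquad x\mapsto\gamma(x_1-u)+L(x-x_1)$$

agree at $x_1$, and their zeros are $u$ and $u+(1-\kappa^{-1})(x_1-u)\in K$. If $x_1\neq u$, this contradicts (6).

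Next, let $u$ be an interior point of $K$ and let $g\ne0$ be small. For $t\in\{\gamma,L\}$, the mapping $F(x)=g+t(x-u)$ has $u^*=u-g/t$ and $r_\lambda(u)=\lambda g$. The two mappings agree at $u$. Hence, for every $K$,

$$c_\lambda(K)\le\frac1{\lambda L},\qquad C_\lambda(K)\ge\frac1{\lambda\gamma},\qquad R_1(K)\ge\kappa. \tag{10}$$

**Case 1.** *$K=\mathbb R^n$.* Here $r_\lambda(u)=\lambda(F(u)-F(u^*))$. The first row follows from (3) and (10).

**Case 2.** *$n=1$ and $K\neq\mathbb R$.* By (8), $v$ lies between $a$ and $b$. By (3), $b/a\in[\lambda\gamma,\lambda L]$. Hence

$$\min\{1,\lambda\gamma\}\,|a|\le|v|\le\max\{1,\lambda L\}\,|a|,$$

as in [7, Theorems 3.2 and 3.3]. We may assume that $0$ is the left endpoint of $K$. For $F(x)=\gamma x+1$ and small $u>0$, we have $u^*=0$ and $r_\lambda(u)=u$. Together with (10), this proves the second row.

**Case 3.** *$n\ge2$ and $K\ne\mathbb R^n$.* We first construct examples on the half-space $H=\{x:x_2\ge0\}$. Fix $f\in\mathbb R$ and $h>0$, and put

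$$u=he_2,\qquad g=fe_1+Me_2,\qquad Jx=x_1e_2-x_2e_1,\qquad F_\pm(x)=g+(\gamma I\pm\beta J)(x-u).$$

Both mappings satisfy (3) on $\mathbb R^n$, and $F_\pm(u)=g$. Let $z_\pm=-\gamma^{-1}(f\pm\beta h)e_1$. Take $M\ge h/\lambda$ so large that $F_\pm(z_\pm)$ are nonnegative multiples of $e_2$. Then $z_\pm$ solves $\mathrm{VI}(H,F_\pm)$, and

$$u-z_\pm=\frac{f\pm\beta h}{\gamma}\,e_1+he_2,\qquad u-P_H(u-\lambda g)=\lambda fe_1+he_2. \tag{11}$$

We now transfer these examples to $K$. The largest ball in $K$ centered at a given interior point touches the boundary of $K$. A supporting hyperplane of $K$ at the contact point is tangent to this ball. After a rigid motion, we may thus assume that $K\subset H$ and that $K$ contains a ball tangent to $\partial H$ at $0$.

Put $K_\varepsilon=\varepsilon^{-1}K\subset H$. Each interior point of $H$ belongs to $K_\varepsilon$ for all small $\varepsilon>0$. By (1), for every $x\in\mathbb R^n$,

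$$\|P_{K_\varepsilon}(x)-P_H(x)\|^2\le\operatorname{dist}(x,K_\varepsilon)^2-\operatorname{dist}(x,H)^2\to0\quad\text{as }\varepsilon\downarrow0.$$

Let $z_\pm^\varepsilon$ solve $\mathrm{VI}(K_\varepsilon,F_\pm)$, and put $y_\pm=z_\pm-\gamma L^{-2}F_\pm(z_\pm)$. Remark 2.1(a) gives

$$\big(1-\sqrt{1-\kappa^{-2}}\big)\|z_\pm^\varepsilon-z_\pm\|\le\|P_{K_\varepsilon}(y_\pm)-P_H(y_\pm)\|\to0.$$

The mappings $x\mapsto\varepsilon F_\pm(x/\varepsilon)$ belong to $\mathcal F(K)$ and have solutions $\varepsilon z_\pm^\varepsilon$. They agree at $\varepsilon u$, which lies in $K$ for small $\varepsilon$. Their error vectors and residuals at $\varepsilon u$, divided by $\varepsilon$, converge to the vectors in (11).

For the plus sign, (11) says that in the first two coordinates the error vector is the image of the residual under

$$B=\begin{pmatrix}1/(\lambda\gamma)&\beta/\gamma\\0&1\end{pmatrix}.$$

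The residual $(\lambda f,h)$ ranges over an open half-plane. Hence $C_\lambda(K)\ge\sigma_1$ and $c_\lambda(K)\le\sigma_2$, where $\sigma_1\ge\sigma_2$ are the singular values of $B$. From

$$\sigma_1^2+\sigma_2^2=\frac{1+\lambda^2L^2}{\lambda^2\gamma^2},\qquad\sigma_1\sigma_2=\frac1{\lambda\gamma},$$

we get $\sigma_1\pm\sigma_2=s_\pm/(\lambda\gamma)$. So $\sigma_1$ and $\sigma_2$ are the constants in (7), and Theorem 3.1 gives equality.

Finally, take $f=\gamma L$ and $h=\gamma$. Then $\|u-z_\pm\|^2=(L\pm\beta)^2+\gamma^2=2L(L\pm\beta)$. Applying (6) and letting $\varepsilon\downarrow0$, we obtain

$$R_1(K)\ge\sqrt{\frac{L+\beta}{L-\beta}}=\frac{L+\beta}\gamma=\kappa+\sqrt{\kappa^2-1}.\qquad\square$$

**Remark 3.2** In [7], an upper error bound free of $L$ is proved for $n=1$, and an example on $\mathbb R^2_+$ shows that it can fail for $n=2$. Theorem 3.2 locates the dividing line. For fixed $\gamma$ and $\lambda$, the constant $C_\lambda(K)$ stays bounded as $L\to\infty$ if and only if $K$ is affine or one-dimensional.

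A spread below $R_1(K)$ requires more values of $F$. For $z\in K$, define

$$y=P_K\Big(z-\frac1LF(z)\Big),\qquad T(z)=P_K\Big(y-\frac{F(y)-F(z)-\gamma(y-z)}{L+\gamma}\Big).$$

This is a forward-backward-forward step [13] in which $\gamma I$ has been moved to the backward part. It evaluates $F$ at two points of $K$. Linear convergence of such steps is known. We need an explicit factor with no constant in front of it, so we include the calculation.

**Theorem 3.3** *Let $F\in\mathcal F(K)$ and $k\ge1$. Then, for every $u\in K$,*

$$\frac{\|u-T^k(u)\|}{1+q^k}\le\|u-u^*\|\le\frac{\|u-T^k(u)\|}{1-q^k}. \tag{12}$$

*Consequently,*

$$R_{2k}(K)\le\frac{1+q^k}{1-q^k}\le1+\frac{2\kappa}k.$$

*Proof.* Fix $z\in K$ and put $w=F(y)-F(z)-\gamma(y-z)$. Expanding $\|w\|^2$ and using (3), we find

$$\|w\|^2\le(L^2-\gamma^2)\|y-z\|^2. \tag{13}$$

By (1), $\langle F(z)+L(y-z),y-u^*\rangle\le0$. By (2) and (3), $\langle F(y),y-u^*\rangle\ge\gamma\|y-u^*\|^2$. Hence

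$$\begin{aligned}2\gamma\|y-u^*\|^2&\le2\langle w,y-u^*\rangle-2(L-\gamma)\langle y-z,y-u^*\rangle\\&=2\langle w,y-u^*\rangle-(L-\gamma)\big(\|y-z\|^2+\|y-u^*\|^2-\|z-u^*\|^2\big).\end{aligned}$$

Combining this with (13) gives

$$(L+\gamma)\Big\|y-u^*-\frac w{L+\gamma}\Big\|^2\le(L-\gamma)\|z-u^*\|^2.$$

Since $P_K$ is nonexpansive, $\|T(z)-u^*\|\le q\|z-u^*\|$. Thus $\|T^k(u)-u^*\|\le q^k\|u-u^*\|$, and (12) follows from the triangle inequality. The last assertion uses $\ln(1/q)\ge1/\kappa$, which gives $q^{-k}-1\ge k/\kappa$. □

The next theorem limits what any estimator can gain from additional evaluations.

**Theorem 3.4** *Let $N\ge1$ and $\dim K\ge2N$, and put $m=\min\{2N,N+4\}$. Then*

$$R_N(K)\ge\frac{1+q^m}{1-q^m}.$$

*This remains true if (5) is required only for affine mappings.*

*Proof.* Call a real square matrix $A$ *admissible* if $\|A\|\le L$ and $\langle Ax,x\rangle\ge\gamma\|x\|^2$ for all $x$. The admissible matrices of a given order are invertible and form a convex set. We first reduce the problem to a matrix construction.

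**Claim.** *Let $A$ be an $N\times N$ matrix with $A_{ij}=0$ for $i>j+1$. Suppose that both matrices $A^\pm=A\mp\delta e_1e_N^{\top}$ are admissible, and that $A\xi=ce_1$ for some $\xi\ne0$ and $c\in\mathbb R$. Then $\theta:=|\delta\xi_N/c|<1$, and every $N$-estimator on $K$ has spread at least $(1+\theta)/(1-\theta)$ on affine mappings.*

For $|t|\le1$, the matrix $A+t\delta e_1e_N^\top$ is admissible and sends $\xi$ to $(c+t\delta\xi_N)e_1$. This vector cannot vanish, so $|\delta\xi_N|<|c|$.

We may assume that $\dim K=n$ and that the test vector $u=0$ is an interior point of $K$. Choose $\varepsilon>0$ so that $K$ contains the ball about $0$ of radius $\varepsilon\|\xi\|/(|c|(1-\theta))$.

When the estimator chooses $x_j$, pick a unit vector $w_j$ orthogonal to $x_1,\dots,x_j$ and $w_1,\dots,w_{j-1}$. This is possible because $n\ge2N$. Give the answer

$$\gamma x_j-\varepsilon w_1+\sum_{l<j}\ \sum_{i\le l+1}(A-\gamma I)_{il}\langle x_j,w_l\rangle w_i, \tag{14}$$

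which involves only $w_1,\dots,w_j$. After $N$ answers, let $W$ be the matrix with columns $w_1,\dots,w_N$, and set

$$F_\pm(x)=\gamma x+W(A^\pm-\gamma I)W^\top x-\varepsilon w_1.$$

The linear part of $F_\pm$ is orthogonally equivalent to $A^\pm\oplus\gamma I$, so $F_\pm\in\mathcal F(K)$. We have $\langle x_j,w_l\rangle=0$ for $l\ge j$, and in particular for $l=N$. Hence both $F_+(x_j)$ and $F_-(x_j)$ equal (14).

The zeros of $F_\pm$ are $\varepsilon W\xi/(c\mp\delta\xi_N)$. They lie in $K$, so they are the solutions. The larger of their norms is $(1+\theta)/(1-\theta)$ times the smaller, and (6) proves the claim.

Now put $p=(L+\gamma)/2$ and $\mu=(L-\gamma)/2$. Then $p+\mu=L$, $p-\mu=\gamma$ and $q^2=\mu/p$. We apply the claim in two cases.

**Case 1.** *$N\le4$.* Let $Z$ be the shift given by $Ze_j=e_{j+1}$ for $j<N$ and $Ze_N=0$. Take $A=pI-\mu Z$ and $\delta=\mu$. The matrices $Z\pm e_1e_N^\top$ are orthogonal, so $A^\pm$ are admissible. The vector with entries $\xi_j=q^{2(j-1)}$ satisfies $A\xi=pe_1$. Thus $\theta=q^{2N}$.

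**Case 2.** *$N\ge5$.* Put

$$\alpha=\frac\mu3,\qquad\sigma=\gamma+\alpha,\qquad b=\sqrt{\sigma\mu},\qquad a_1=a_{N-1}=b,\qquad a_j=\sqrt{p\mu}\quad(2\le j\le N-2).$$

Since $\sigma\le p$, we have $2a_j\le\beta$ for all $j$. Let $A$ be tridiagonal, with diagonal $(\sigma,\gamma,\dots,\gamma,\sigma)$ and with $A_{j,j+1}=-A_{j+1,j}=a_j$. Take $\delta=2\alpha$.

To check admissibility, write $\pi_jx=(x_j,x_{j+1})$ for $j<N$ and $\pi_Nx=(x_N,x_1)$. Then $A^\pm=\frac12\sum_{j=1}^N\pi_j^\top U_j\pi_j$, where

$$U_j=\begin{pmatrix}\gamma&2a_j\\-2a_j&\gamma\end{pmatrix}\quad(j<N),\qquad U_N=\gamma I+2\alpha\begin{pmatrix}1&0\\\mp2&1\end{pmatrix}.$$

For $j<N$, the block $U_j$ is admissible because $\gamma^2+4a_j^2\le L^2$. The last displayed matrix has a nonnegative quadratic form and norm at most $3$. As $\gamma+6\alpha=L$, the block $U_N$ is admissible too. Since $\sum_j\|\pi_jx\|^2=2\|x\|^2$, we obtain

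$$\langle A^\pm x,x\rangle\ge\gamma\|x\|^2,\qquad\langle A^\pm x,y\rangle\le\frac L2\sum_j\|\pi_jx\|\|\pi_jy\|\le L\|x\|\|y\|.$$

Define

$$\xi_1=\frac pb,\qquad\xi_j=q^{j-2}\quad(2\le j\le N-1),\qquad\xi_N=\frac\mu b\,q^{N-3}.$$

For $2\le j\le N-1$, we have $a_j\xi_{j+1}=\mu\xi_j$ and $a_{j-1}\xi_{j-1}=p\xi_j$. Hence $(A\xi)_j=(\gamma+\mu-p)\xi_j=0$. The remaining entries are

$$(A\xi)_N=\sigma\xi_N-b\xi_{N-1}=0,\qquad(A\xi)_1=\frac{\sigma p}b+b=\frac{\sigma L}b.$$

The claim therefore applies with

$$\theta=\frac{2\alpha\mu}{\sigma L}\,q^{N-3}=\frac{(\kappa-1)^2}{\kappa(\kappa+5)}\,q^{N-3}.$$

Finally, $(\kappa-1)/\kappa=q\sqrt{1-\kappa^{-2}}\ge q(1-\kappa^{-2})$, and so

$$\theta\ge\frac{(\kappa-1)^2(\kappa+1)}{\kappa^2(\kappa+5)}\,q^{N-2}=\frac{(\kappa+1)^4}{\kappa^4+4\kappa^3-5\kappa^2}\,q^{N+4}\ge q^{N+4}.\qquad\square$$

**Remark 3.3**

a) The bound (12) uses $2k$ evaluations. If $\dim K\ge2k$, every estimator that is at least as tight uses at least $\max\{k/2,\,k-4\}$ evaluations. In particular, for fixed $R>1$ and $\kappa\to\infty$, the number of evaluations needed for spread $R$ on sets of sufficiently large dimension lies between $(1+o(1))\kappa\ln\frac{R+1}{R-1}$ and twice this quantity.

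b) The construction in Case 1 works for every $N$. Its mappings belong to the subclass of $\mathcal F(K)$ in which $F-pI$ is $\mu$-Lipschitz continuous. In that subclass, $x\mapsto P_K(x-F(x)/p)$ is a contraction with factor $q^2$, and the last step of the proof of Theorem 3.3 applies to it. The optimal spread for the subclass is thus exactly $(1+q^{2N})/(1-q^{2N})$ whenever $\dim K\ge2N$.

Our last result concerns large $N$. It uses the lens $\Omega=\{z\in\mathbb C:\operatorname{Re}z\ge\gamma,\ |z|\le L\}$. Let

$$\psi(\zeta)=t_1\zeta+t_0+t_{-1}\zeta^{-1}+\cdots,\qquad t_1>0,$$

map $\{|\zeta|>1\}$ conformally onto $\mathbb C\setminus\Omega$. Its coefficients are real, and it extends continuously to the unit circle with values in $\Omega$. Write $\Phi=\psi^{-1}$. The Faber polynomial $\Phi_N$ is the polynomial part of $\Phi^N$ at infinity, and it is classical that $|\Phi_N(0)|^{1/N}\to|\Phi(0)|$.

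We need two published facts. First, $\|\Phi_N(A)\|\le2$ for every matrix $A$ whose complex numerical range lies in $\Omega$ [1]. Second, by [2],

$$\rho:=\frac1{|\Phi(0)|}=2\sin\frac{\pi\omega}{4\pi-2\omega},\qquad\text{where }\omega=\arccos\frac1\kappa.$$

**Theorem 3.5** *Let $K_N$, $N\ge1$, be closed convex sets with $\dim K_N\ge2N$. Then*

$$\liminf_{N\to\infty}\big(R_N(K_N)-1\big)^{1/N}\ge\rho.$$

*If each $K_N$ is a whole Euclidean space and (5) is required only for affine mappings, the corresponding limit exists and equals $\rho$.*

*Proof.* Put $t_j=0$ for $j\ge2$, and let $Y=(t_{i-j})_{i,j=1}^N$. This matrix is a compression of multiplication by $\psi$ in $L^2$ of the unit circle. Since $\psi$ takes values in $\Omega$ there, $Y$ is admissible. With $p$ and $\mu$ as above, fix $\eta>0$ and take

$$A=\frac{Y+\eta pI}{1+\eta},\qquad\delta=\frac{\eta\mu}{1+\eta}.$$

Then $A_{ij}=0$ for $i>j+1$. The matrices $A^\pm$ are convex combinations of $Y$ and $pI\mp\mu e_1e_N^\top$, so they are admissible. Expand

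$$\frac\zeta{\psi(\zeta)+\eta p}=\sum_{j\ge0}d_j\zeta^{-j},\qquad|\zeta|>|\Phi(-\eta p)|.$$

Here $d_0=1/t_1$ and $\limsup_j|d_j|^{1/j}\le|\Phi(-\eta p)|$. Multiplying by $\psi(\zeta)+\eta p$ and comparing the coefficients of $\zeta^{-l}$ gives

$$\eta p\,d_l+\sum_{j=0}^{l+1}t_{j-l}\,d_j=0,\quad\forall l\ge0.$$

For $\xi=(d_{N-1},\dots,d_0)$, these identities with $0\le l\le N-1$ read $(Y+\eta pI)\xi=-t_1d_Ne_1$. The claim in the proof of Theorem 3.4 applies with $\theta=\eta\mu/(t_1^2|d_N|)$, and it gives $R_N(K_N)-1\ge2\theta$. The lower limit is therefore at least $1/|\Phi(-\eta p)|$. Letting $\eta\downarrow0$ proves the first assertion, also for affine mappings.

Conversely, let $F(x)=Ax+g$ on the whole space, with $A$ admissible. The complex numerical range of $A$ lies in $\Omega$. For large $N$, write $\Phi_N(z)/\Phi_N(0)=1-zQ(z)$, where $Q$ is a real polynomial of degree $N-1$. Since $Ay=F(u+y)-F(u)$, the point $x=u-Q(A)F(u)$ can be computed with $N$ evaluations. By [1],

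$$\|x-u^*\|=\frac{\|\Phi_N(A)(u-u^*)\|}{|\Phi_N(0)|}\le\theta_N\|u-u^*\|,\qquad\theta_N=\frac2{|\Phi_N(0)|}.$$

For large $N$, the estimator $E=\|u-x\|$ thus has spread at most $(1+\theta_N)/(1-\theta_N)$. As $\theta_N^{1/N}\to\rho$, the second assertion follows. □

## 4 Conclusions

For strongly monotone and Lipschitz continuous VIs in $\mathbb R^n$, we have found the best constants in the natural residual error bounds on every closed convex set with more than one element. With step size $1/L$, these bounds are optimal among deterministic bounds based on one evaluation. Theorems 3.1 and 3.3 hold in real Hilbert spaces, with the same proofs.

For $N\ge2$ we have not determined $R_N(K)$ exactly on the full class $\mathcal F(K)$. In large dimension, Theorems 3.3 and 3.4 fix the required number of evaluations up to a factor of two and an additive constant. Our lower bounds for several evaluations do not cover randomized estimators or sets with $\dim K<2N$.
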